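# Inertial Mann relaxed CQ algorithms without the summability condition for consistent split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider consistent split feasibility problems in real Hilbert spaces, given by convex functions whose subdifferentials are bounded on bounded sets. Suantai et al. proved that the inertial Mann relaxed CQ algorithm converges weakly when its inertial terms are summable. We remove this hypothesis by translating the two half-spaces used at each step. With stepsizes and Mann parameters in a range containing theirs, a positive inertial sequence $\{\sigma_n\}$ is then admissible if and only if $\sum_n\sigma_1\cdots\sigma_n<\infty$. The FISTA sequence is also admissible, and for it we give last-iterate rates. For the untranslated algorithm with constant parameters, inertia in $(0,1)$ and arbitrary starting points, we find the exact region of convergence. For stepsizes above $2/\|A\|^2$, this result assumes that the function describing $C$ is nonnegative. Outside that region, and for FISTA inertia with any constant stepsize and Mann parameter, the untranslated iterates can be unbounded in infinite dimensions.

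**Keywords:** weak convergence; inertial technique; split feasibility problem; relaxed CQ algorithm; exact parameter range

**Mathematics Subject Classification:** 47J25, 65K05, 90C25

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Given closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the split feasibility problem (SFP) of Censor and Elfving [7] asks for a point of

$$\Omega=\{\mu\in C: A\mu\in Q\}.\tag{1.1}$$

We assume throughout that $\Omega\neq\emptyset$ and that

$$C=\{x: c(x)\le0\},\qquad Q=\{y:q(y)\le0\},\tag{1.2}$$

where $c$ and $q$ are real-valued continuous convex functions whose subdifferentials are bounded on bounded sets.

In 2002, Byrne [6] introduced the CQ algorithm, which projects onto $C$ and $Q$ at each step. Yang [20] replaced these sets by half-spaces. At a point $\nu_n$, choose $u_n\in\partial c(\nu_n)$ and $v_n\in\partial q(A\nu_n)$, and put

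$$\begin{aligned}c_n(x)&=c(\nu_n)+\langle u_n,x-\nu_n\rangle,& C_n&=\{c_n\le0\}\supseteq C,\\ q_n(y)&=q(A\nu_n)+\langle v_n,y-A\nu_n\rangle,& Q_n&=\{q_n\le 0\}\supseteq Q.\end{aligned}\tag{1.3}$$

Dang et al. [8] and Sahu et al. [17] combined this relaxation with the inertial step of Alvarez and Attouch [1]. In 2023, Suantai et al. [19] added a Mann step:

$$\begin{cases}\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1}),\\ z_n=P_{C_n}\big(\nu_n-\lambda_nA^*(I-P_{Q_n})A\nu_n\big),\\ \mu_{n+1}=(1-\alpha_n)\nu_n+\alpha_nz_n.\end{cases}\tag{1.4}$$

Their main result [19, Theorem 3.2] gives weak convergence to a point of $\Omega$ when $\sup\sigma_n<1$, the sequences $\{\lambda_n\}$ and $\{\alpha_n\}$ stay in compact subsets of $(0,2/\|A\|^2)$ and $(0,1)$, and

$$\sum_{n=1}^\infty\sigma_n\max\{\|\mu_n-\mu_{n-1}\|^2,\|\mu_n-\mu_{n-1}\|\}<\infty.\tag{1.5}$$

Condition (1.5) involves the iterates. It is enforced by reducing $\sigma_n$ during the computation, which makes the inertia a summable perturbation.

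Several ways around such conditions are known. Shehu and Gibali [18] extrapolate only at every second step. Hybrid methods such as [10] allow large inertia, but obtain each iterate by projecting the initial point. For (1.4) itself, with constant parameters and $\gamma=\lambda\|A\|^2$, the analysis of Attouch and Cabot [3] and of Maulén et al. [15] gives the sufficient condition

$$\alpha(1-\sigma+2\sigma^2)<(2-\gamma/2)(1-\sigma)^2.\tag{1.6}$$

This is the widest range for constant parameters that we know of. It excludes $\gamma\ge4$, and it allows $\sigma$ near $1$, as in FISTA [4], only when $\alpha$ is near $0$.

In another direction, Deng et al. [9], building on Lan [14], accelerate projections onto linearized constraints by averaging them. Their estimate [9, Theorem 2.1] bounds the largest constraint violation in $\mathbb R^d$ under a Hölder exponent common to all constraints. It does not assert convergence of the iterates.

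In this paper we prove the following results.

1. We translate $C_n$ and $Q_n$ by explicit amounts. The resulting weak convergence theorem (Theorem 3.2) contains [19, Theorem 3.2]. With stepsizes and Mann parameters satisfying (3.2), it needs no hypothesis on the iterates for any constant inertia in $[0,1)$, for FISTA inertia, or for any positive sequence with $\sum_n\sigma_1\cdots\sigma_n<\infty$. The last condition is also necessary (Corollary 3.3).

2. For constant $\sigma\in(0,1)$ and $\alpha,\gamma>0$, the original iteration (1.4) converges weakly on all problems and from all starting points if and only if
$$\alpha(1-\sigma+2\sigma^2)\le2\theta(1-\sigma)^2,\qquad \theta=\begin{cases}1-\gamma/4,&\gamma\le2,\\ 1/\gamma,&\gamma\ge2\end{cases}\tag{1.7}$$
(Theorem 3.6). For $\gamma>2$ we assume $c\ge0$, which is achieved by replacing $c$ with $\max\{c,0\}$. Compared with (1.6), this adds necessity, the boundary, and a strictly larger region for every $\gamma>2$.

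3. With FISTA inertia, (1.4) can be unbounded in an infinite-dimensional space, whatever the constants $\alpha,\gamma>0$ are (Theorem 3.7). Thus the translation cannot simply be omitted.

The translation is the averaging idea of [9,14], written in inertial variables and applied to the Mann CQ step. We also treat a variant that is essentially the method of [9]. For it we prove weak convergence and a separate rate for each constraint (Theorem 3.5).

## 2. Preliminaries

We write $s_+=\max\{s,0\}$. The metric projection onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_Kx,\;P_Kx-y\rangle\ge0\quad\text{for all }y\in K.\tag{2.1}$$

Under our assumptions, $c$ and $q\circ A$ are weakly lower semicontinuous and Lipschitz on bounded sets.

**Lemma 2.1.** *Let $t_n\ge1$, $\sum1/t_n=\infty$ and $\beta_n\to\beta\in\mathbb R$. If $\xi_{n+1}\le(1-1/t_n)\xi_n+\beta_n/t_n$ for large $n$, then $\limsup\xi_n\le\beta$. If equality holds for large $n$, then $\xi_n\to\beta$.*

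*Proof.* For $\beta'>\beta$ and large $n$ we have $(\xi_{n+1}-\beta')_+\le(1-1/t_n)(\xi_n-\beta')_+$, so $(\xi_n-\beta')_+\to0$. In the case of equality, apply this also to $-\xi_n$. □

The next lemma is the ergodic form of Opial's lemma (see Passty [16]). The same argument appears in the convergence proofs for Nesterov's method in [5,13].

**Lemma 2.2.** *Let $\{t_n\}$ be as in Lemma 2.1 and let $\mu_{n+1}=(1-1/t_n)\mu_n+x_{n+1}/t_n$. Suppose that $\{\mu_n\}$ is bounded, that its weak cluster points lie in $\Omega$, and that $\lim\|x_n-p\|$ exists for each $p\in\Omega$. Then $\{\mu_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Let $p,p'$ be weak cluster points. Since $\|x_n-p'\|^2-\|x_n-p\|^2$ converges, so does $\langle x_n,p-p'\rangle$. By Lemma 2.1, so does $\langle\mu_n,p-p'\rangle$. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. □

## 3. Main results

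Given $t_n\ge1$ and the affine functions in (1.3), define the translated half-spaces

$$\widehat C_n=\Big\{x:c_n(x)\le\Big(1-\frac1{t_n}\Big)c_n(\mu_n)\Big\},\qquad \widehat Q_n=\Big\{y:q_n(y)\le\Big(1-\frac1{t_n}\Big)q_n(A\mu_n)\Big\}.\tag{3.1}$$

**Algorithm 3.1. Inertial Mann relaxed CQ algorithm with translated half-spaces**

**Initialization:** Choose $\mu_0,\mu_1\in H_1$, numbers $t_n\ge1$ for $n\ge0$, and $\sigma_n\ge0$, $\lambda_n>0$, $\alpha_n>0$ for $n\ge1$.

**Iterative steps:** For $n=1,2,\dots$:

**Step 1.** Compute $\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1})$.

**Step 2.** Compute $z_n=P_{\widehat C_n}\big(\nu_n-\lambda_nA^*(I-P_{\widehat Q_n})A\nu_n\big)$.

**Step 3.** Compute $\mu_{n+1}=(1-\alpha_n)\nu_n+\alpha_nz_n$.

For $t_n\equiv1$ this is (1.4). Since $A\nu_n$ is a combination of $A\mu_n$ and $A\mu_{n-1}$, a step still uses $A$ and $A^*$ once each.

Put $\Delta_n=\mu_n-\mu_{n-1}$. We use the conditions

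$$\liminf\lambda_n>0,\qquad\liminf\alpha_n>0,\qquad\limsup\big(\lambda_n\|A\|^2+2\alpha_n\big)<4,\tag{3.2}$$

$$\sum_n\frac1{t_n}=\infty,\qquad\sum_n|t_n\sigma_n-t_{n-1}+1|\,\|\Delta_n\|<\infty.\tag{3.3}$$

The range (3.2) is the one known for relaxed forward-backward steps without inertia [11]. The second series in (3.3) vanishes identically when

$$\sigma_n=(t_{n-1}-1)/t_n.\tag{3.4}$$

We call the parameters *of Nesterov type* if (3.4) holds and, for some $\tau\ge2$ and all $n\ge1$,

$$t_0=t_1=1,\qquad t_{n-1}\le t_n,\qquad t_n^2-t_n\le t_{n-1}^2,\qquad t_n\ge n/\tau.\tag{3.5}$$

Then $t_n\le t_{n-1}+1$, so (3.3) holds. The FISTA sequence $t_{n+1}=\frac12\big(1+\sqrt{1+4t_n^2}\big)$, $n\ge1$, is an example with $\tau=2$.

For the analysis, set $x_n=\mu_n+(t_{n-1}-1)\Delta_n$ and $w_n=\mu_n+t_n\sigma_n\Delta_n$. Let $J_nx=(1-1/t_n)\mu_n+x/t_n$. Then

$$\nu_n=J_nw_n,\qquad\mu_{n+1}=J_nx_{n+1},\qquad w_n-x_n=(t_n\sigma_n-t_{n-1}+1)\Delta_n.\tag{3.6}$$

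We also write

$$r_n=(I-P_{Q_n})Aw_n,\quad a_n=\lambda_nA^*r_n,\quad d_n=w_n-P_{C_n}(w_n-a_n),\quad b_n=d_n-a_n,$$

and $\varepsilon_n=\|d_n\|+\|r_n\|$.

**Lemma 3.1.** *Let $\{\mu_n\}$ be generated by Algorithm 3.1 and let $p\in\Omega$. Then:*

*(i) $x_{n+1}=w_n-\alpha_nd_n$.*

*(ii) $\langle d_n,w_n-p\rangle\ge\lambda_n\|r_n\|^2+\langle b_n,d_n\rangle$.*

*(iii) Under (3.2), there is $\eta>0$ such that $\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\eta\varepsilon_n^2$ for large $n$.*

*(iv) If $\{\mu_n\}$, $\{\nu_n\}$ and $\{\alpha_n\}$ are bounded, there is a constant $K$ such that, for $g\in\{c,q\circ A\}$ and all $n\ge1$,*

$$g(\mu_{n+1})_+\le(1-1/t_n)\,g(\mu_n)_++K\varepsilon_n/t_n.$$

*Proof.* (i) Let $J_n'y=(1-1/t_n)A\mu_n+y/t_n$. Since $c_n$ and $q_n$ are affine, $\widehat C_n=J_nC_n$ and $\widehat Q_n=J_n'Q_n$. The maps $J_n,J_n'$ multiply distances by $1/t_n$, so

$$P_{\widehat C_n}J_n=J_nP_{C_n},\qquad P_{\widehat Q_n}J_n'=J_n'P_{Q_n}.$$

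As $A\nu_n=J_n'Aw_n$, we get $(I-P_{\widehat Q_n})A\nu_n=r_n/t_n$. Therefore $z_n=P_{\widehat C_n}J_n(w_n-a_n)=J_n(w_n-d_n)$ and $\mu_{n+1}=J_n(w_n-\alpha_nd_n)$. Now compare with (3.6).

(ii) Since $Ap\in Q_n$, (2.1) gives $\langle a_n,w_n-p\rangle\ge\lambda_n\|r_n\|^2$. Since $p\in C_n$ and $b_n=(I-P_{C_n})(w_n-a_n)$, it also gives $\langle b_n,w_n-d_n-p\rangle\ge0$. Add these inequalities.

(iii) By (i) and (ii),

$$\|w_n-p\|^2-\|x_{n+1}-p\|^2\ge\alpha_n\big[2\lambda_n\|r_n\|^2+(2-\alpha_n)\|d_n\|^2-2\langle a_n,d_n\rangle\big].$$

Choose $\epsilon>0$ with $\lambda_n\|A\|^2+2\alpha_n\le4-\epsilon$ for large $n$, and put $\varrho=(1+\epsilon/8)^{-1}$. Young's inequality gives

$$2\langle a_n,d_n\rangle\le2\varrho\lambda_n\|r_n\|^2+\frac{\lambda_n\|A\|^2}{2\varrho}\|d_n\|^2.$$

For large $n$ the bracket is thus at least $2(1-\varrho)\lambda_n\|r_n\|^2+\frac\epsilon4\|d_n\|^2$. The lower bounds in (3.2) finish the proof.

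(iv) Let $g_n$ be $c_n$ or $q_n\circ A$, according to the choice of $g$. It is affine, $g_n\le g$, and $g_n(\nu_n)=g(\nu_n)$. By (3.6),

$$g(\mu_{n+1})\le\Big(1-\frac1{t_n}\Big)g(\mu_n)+\frac{g_n(x_{n+1})}{t_n}+(g-g_n)(\mu_{n+1}).\tag{3.7}$$

The sequences $\{u_n\}$ and $\{v_n\}$ are bounded. Hence the last term is at most a constant times $\|\mu_{n+1}-\nu_n\|=\|x_{n+1}-w_n\|/t_n=\alpha_n\|d_n\|/t_n$. Since $w_n-d_n\in C_n$ and $Aw_n-r_n\in Q_n$, we also have

$$c_n(x_{n+1})\le|1-\alpha_n|\,\|u_n\|\|d_n\|,\qquad q_n(Ax_{n+1})\le\|v_n\|\big(\|r_n\|+\alpha_n\|A\|\|d_n\|\big).$$

Substituting in (3.7) proves (iv). □

**Theorem 3.2.** *Let $\Omega\ne\emptyset$, let $c,q$ be as in (1.2), and let $\{\mu_n\}$ be generated by Algorithm 3.1 under (3.2) and (3.3). Then:*

*(i) $\{\mu_n\}$ and $\{\nu_n\}$ are bounded, and $c(\mu_n)_++q(A\mu_n)_+\to0$;*

*(ii) $\{\mu_n\}$ converges weakly to a point of $\Omega$;*

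*(iii) for parameters of Nesterov type, $c(\mu_n)_++q(A\mu_n)_+=o(n^{-1/2})$.*

*Proof.* Let $p\in\Omega$. By (3.3) and (3.6), $\sum\|w_n-x_n\|<\infty$. Lemma 3.1 (iii) gives

$$\|x_{n+1}-p\|\le\|x_n-p\|+\|w_n-x_n\|$$

for large $n$. So $\lim\|x_n-p\|$ exists, and $\{x_n\}$ and $\{w_n\}$ are bounded. It follows that $\|w_n-p\|^2-\|x_n-p\|^2$ is absolutely summable. Summing Lemma 3.1 (iii) then yields $\sum\varepsilon_n^2<\infty$.

By (3.6), $\mu_{n+1}$ is a convex combination of $\mu_n$ and $x_{n+1}$, and $\nu_n$ is one of $\mu_n$ and $w_n$. Hence $\{\mu_n\}$ and $\{\nu_n\}$ are bounded. Lemmas 3.1 (iv) and 2.1 now give (i).

By (i) and weak lower semicontinuity, all weak cluster points of $\{\mu_n\}$ lie in $\Omega$. Lemma 2.2 gives (ii).

For (iii), multiply Lemma 3.1 (iv) by $t_n^2$ and sum, using (3.5) and $t_1^2-t_1=0$. We obtain

$$g(\mu_{n+1})_+\le\frac K{t_n^2}\sum_{k=1}^nt_k\varepsilon_k\le\frac{K\tau}n\sum_{k=1}^n\varepsilon_k.$$

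For each fixed $m$, the Cauchy–Schwarz inequality gives

$$\limsup_{n\to\infty} n^{-1/2}\sum_{k\le n}\varepsilon_k\le\Big(\sum_{k>m}\varepsilon_k^2\Big)^{1/2}.$$

Letting $m\to\infty$ proves (iii). □

**Remark 3.1.** For $t_n\equiv1$, condition (3.3) reads $\sum\sigma_n\|\Delta_n\|<\infty$, which follows from (1.5). The conditions of [19] on $\lambda_n$ and $\alpha_n$ imply (3.2). So Theorem 3.2 contains [19, Theorem 3.2]. For any constant $\sigma\in[0,1)$, the choice $t_n\equiv1/(1-\sigma)$ satisfies (3.4), and no hypothesis on the iterates remains.

We next characterize the admissible positive inertial sequences. The passage from $\{\sigma_n\}$ to $\{t_n\}$ is that of Attouch and Cabot [2].

**Corollary 3.3.** *Let $\sigma_n>0$, let $\pi_0=1$ and $\pi_n=\sigma_1\cdots\sigma_n$, and assume (3.2).*

*(i) If $\sum\pi_n<\infty$, then Algorithm 3.1 with $t_n=\pi_n^{-1}\sum_{k\ge n}\pi_k$ converges weakly to a point of $\Omega$ from all starting points.*

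*(ii) If $\sum\pi_n=\infty$, then for $c=0$, $q=0$ and $\mu_0\ne\mu_1$ the iterates are unbounded, whatever $\{t_n\}$ is.*

*Proof.* (i) We have $t_{n-1}=1+\sigma_nt_n$, which is (3.4). With $S_n=\sum_{k\ge n}\pi_k$, we have $1-1/t_n=S_{n+1}/S_n\in(0,1)$. Since $S_n\to0$, the product of these numbers tends to zero, so $\sum1/t_n=\infty$. Theorem 3.2 applies.

(ii) Here $\mu_{n+1}=\nu_n$, so $\mu_{n+1}=\mu_0+(\pi_0+\dots+\pi_n)\Delta_1$. □

Part (i) requires neither monotonicity nor $\sigma_n\le1$. It covers $\sigma_n=n/(n+r)$ for every $r>1$.

The following variant does not use $\|A\|$. Its step is a projection onto the intersection of two half-spaces, which has a closed form. Under (3.4), it is the basic form of [9, Algorithm 1] without the monotonicity test.

**Algorithm 3.4.** Choose $\mu_0,\mu_1,\{t_n\},\{\sigma_n\}$ as in Algorithm 3.1. For $n\ge1$, compute

$$\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1}),\qquad\mu_{n+1}=P_{\widehat C_n\cap A^{-1}(\widehat Q_n)}\,\nu_n.$$

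**Theorem 3.5.** *Under (3.3), conclusions (i) and (ii) of Theorem 3.2 hold for Algorithm 3.4.*

*Suppose further that the parameters are of Nesterov type. Let $D=\operatorname{dist}(\mu_1,\Omega)$ and let $B$ be the closed ball of radius $D$ about $P_\Omega\mu_1$. Let $g$ be either one of $c$ and $q\circ A$. Assume that, for some $M\ge0$ and $\rho\in[0,1]$,*

$$g(y)\le g(x)+\langle u,y-x\rangle+M\|y-x\|^{1+\rho}\qquad(x,y\in B,\ u\in\partial g(x)).$$

*Then, regardless of the smoothness of the other function,*

$$g(\mu_{n+1})_+\le M(\tau D)^{1+\rho}\,n^{-(1+3\rho)/2}\qquad(n\ge1).$$

*If $\rho<1$, the left side is $o(n^{-(1+3\rho)/2})$.*

*Proof.* As in Lemma 3.1 (i), $x_{n+1}=P_{C_n\cap A^{-1}(Q_n)}w_n$. Redefine $\varepsilon_n=\|x_{n+1}-w_n\|$. By (2.1), the inequality in Lemma 3.1 (iii) holds for all $n$ with $\eta=1$. Since $g_n(x_{n+1})\le0$, (3.7) gives Lemma 3.1 (iv). The proof of Theorem 3.2 (i), (ii) therefore applies.

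For parameters of Nesterov type, $w_n=x_n$ and $x_1=\mu_1$. Hence $\sum\varepsilon_n^2\le D^2$, and $x_n,\mu_n,\nu_n\in B$ for $n\ge1$. The last term of (3.7) is at most $M(\varepsilon_n/t_n)^{1+\rho}$. Multiplying by $t_n^2$ and summing gives

$$g(\mu_{n+1})_+\le\frac M{t_n^2}\sum_{k=1}^nt_k^{1-\rho}\varepsilon_k^{1+\rho}\le M\Big(\frac\tau n\Big)^{1+\rho}\sum_{k=1}^n\varepsilon_k^{1+\rho}.$$

By Hölder's inequality, the last sum is at most $n^{(1-\rho)/2}D^{1+\rho}$. If $\rho<1$, applying that inequality only to $k>m$ and letting $m\to\infty$ shows that the sum is $o(n^{(1-\rho)/2})$. □

We now return to the original iteration (1.4) and determine when (1.5) can be dropped without translating the half-spaces.

**Theorem 3.6.** *Let $\sigma\in(0,1)$ and $\alpha,\gamma>0$. Consider (1.4) with $\sigma_n\equiv\sigma$, $\alpha_n\equiv\alpha$ and $\lambda_n\equiv\lambda=\gamma/\|A\|^2$ on the class of all consistent problems (1.1)–(1.2). If $\gamma>2$, restrict the class to problems with $c\ge0$. The iterates converge weakly to a solution for every problem in the class and all $\mu_0,\mu_1\in H_1$ if and only if (1.7) holds.*

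*Proof.* Necessity is the case $T_n\equiv1/(1-\sigma)$ of Theorem 3.7 below. For sufficiency, we use Lemma 3.1 with $t_n\equiv1$, so that $w_n=\nu_n$, $x_n=\mu_n$ and $d_n=\nu_n-z_n$. We first show that, for $p\in\Omega$,

$$\langle d_n,\nu_n-p\rangle\ge\frac{\|a_n\|^2}\gamma+\langle b_n,d_n\rangle\ge\theta\|d_n\|^2.\tag{3.8}$$

The first inequality follows from Lemma 3.1 (ii) and $\|a_n\|^2\le\gamma\lambda\|r_n\|^2$. Since $d_n=a_n+b_n$, the middle expression equals

$$\Big(1-\frac\gamma4\Big)\|d_n\|^2+\frac1\gamma\Big\|a_n-\frac\gamma2d_n\Big\|^2=\frac{\|d_n\|^2+\|b_n\|^2}\gamma+\Big(1-\frac2\gamma\Big)\langle b_n,d_n\rangle.$$

The left form settles the case $\gamma\le2$. Let $\gamma>2$. If $b_n\neq0$, then $b_n$ is a positive multiple of $u_n$ and $c_n(z_n)=0$, so $\langle u_n,d_n\rangle=c(\nu_n)\ge0$. Thus $\langle b_n,d_n\rangle\ge0$ in every case, and the right form gives (3.8).

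Put $y_n=\mu_n+\frac\sigma{1-\sigma}\Delta_n$ and

$$E_n=\|y_n-p\|^2+\frac{\sigma^2}{(1-\sigma)^2}\|\Delta_n\|^2.$$

From $\alpha d_n=\sigma\Delta_n-\Delta_{n+1}$ we get

$$y_{n+1}=y_n-\frac\alpha{1-\sigma}d_n,\qquad y_n=\nu_n+\frac{\sigma^2}{1-\sigma}\Delta_n,$$

$$-2\alpha\langle d_n,\Delta_n\rangle=\frac{2\alpha^2}{1-\sigma}\|d_n\|^2+\|\Delta_n\|^2-\|\Delta_{n+1}\|^2-\frac{1+\sigma}{1-\sigma}\|\Delta_{n+1}-\Delta_n\|^2.$$

Expanding $\|y_{n+1}-p\|^2$ with these identities gives

$$E_n-E_{n+1}=\frac{2\alpha}{1-\sigma}\Big[\langle d_n,\nu_n-p\rangle-\frac{\alpha(1-\sigma+2\sigma^2)}{2(1-\sigma)^2}\|d_n\|^2\Big]+\frac{\sigma^2(1+\sigma)}{(1-\sigma)^3}\|\Delta_{n+1}-\Delta_n\|^2.$$

The bracket is nonnegative by (1.7) and (3.8). Hence $E_n$ converges, $\{\mu_n\}$ and $\{\nu_n\}$ are bounded, and $\Delta_{n+1}-\Delta_n\to0$.

For each fixed $k$ we then have $\mu_{n+k}-\mu_n-k\Delta_n\to0$, so $\limsup\|\Delta_n\|\le\frac2k\sup_j\|\mu_j\|$. Therefore $\Delta_n\to0$. It follows that $d_n\to0$ and that $\|\mu_n-p\|^2$ converges to $\lim E_n$.

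Since $\|r_n\|\le\|A\|\|\nu_n-p\|$, the sequence $\{b_n\}$ is bounded, and Lemma 3.1 (ii) gives $r_n\to0$. By Lemma 3.1 (iv), all weak cluster points of $\{\mu_n\}$ lie in $\Omega$. Lemma 2.2 completes the proof. □

For example, with $\alpha=1/2$ and $\gamma=1$ the exact bound is $\sigma\le(5-\sqrt{17})/2\approx0.438$.

The divergent orbits below move slowly along a curve that keeps turning into new directions of a Hilbert space. The use of such a curve goes back to Hundal [12], who applied it to the failure of norm convergence. Here the inertia makes the radius grow, and the main task is to obtain all the half-spaces from two fixed convex functions.

**Theorem 3.7.** *Let $\alpha,\gamma>0$. Let $\sigma_n=(T_{n-1}-1)/T_n$, where $T_n\ge1$, $T_n/T_{n-1}\to1$ and $\sum1/T_n=\infty$. Suppose that $\sigma_n\to\sigma\in(0,1]$ and that (1.7) fails. Then there are nonnegative Lipschitz convex functions $c,q$ on $H_1=H_2=L^2(0,\infty)$, with $c(0)=q(0)=0$, and points $\mu_0,\mu_1$ such that (1.4), with $A=I$, $\lambda_n\equiv\gamma$ and $\alpha_n\equiv\alpha$, gives $\|\mu_n\|\to\infty$. Both functions are differentiable at every $\nu_n$.*

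*In particular, this holds for FISTA inertia, where $\sigma=1$, for all $\alpha,\gamma>0$.*

*Proof.* **Step 1: scalar sequences.** Choose $n_1\ge1$ such that $T_{n-1}/T_{n+1}\ge1-\alpha/2$ for $n\ge n_1$. Put $\omega_n=1/(\alpha T_{n-1}T_n)$ for $n\ge n_1$, and $\omega_n=\omega_{n_1}$ for $n<n_1$. Then

$$\omega_{n+1}\ge(1-\alpha/2)\,\omega_n\qquad(n\ge1).\tag{3.9}$$

Define $h_1=1$ and $h_{n+1}=\sigma_nh_n+\alpha\omega_n>0$. For $n\ge n_1$,

$$T_nh_{n+1}=\Big(1-\frac1{T_{n-1}}\Big)T_{n-1}h_n+\frac1{T_{n-1}},$$

so $T_{n-1}h_n\to1$ by Lemma 2.1. Also $1/T_n=T_{n-1}/T_n-\sigma_n\to1-\sigma$. Consequently,

$$h_n\to1-\sigma,\qquad\frac{h_{n+1}}{h_n}\to1,\qquad\frac{\alpha\omega_n}{h_n^2}\to1,\qquad\sum h_n=\infty.\tag{3.10}$$

With $\theta$ as in (1.7), let

$$G_n=\frac{\sigma_n(1+\sigma_n)h_n^2+\alpha^2\omega_n^2}{2\alpha}-\theta\omega_n^2.$$

By (3.10) and the failure of (1.7),

$$\frac{G_n}{\omega_n}\to\frac{\alpha(1-\sigma+2\sigma^2)-2\theta(1-\sigma)^2}{2\alpha}=:2\beta>0.$$

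Define $k_1=0$ and $k_{n+1}=\sigma_nk_n+\alpha(G_n-\beta\omega_n)$. For $n\ge n_1$,

$$T_nk_{n+1}=\Big(1-\frac1{T_{n-1}}\Big)T_{n-1}k_n+\frac{G_n/\omega_n-\beta}{T_{n-1}}.$$

Using Lemma 2.1 again, we obtain

$$k_n/h_n\to\beta,\qquad k_{n+1}-\sigma_nk_n=O(\omega_n).\tag{3.11}$$

**Step 2: the orbit.** Define a smooth curve in $L^2(0,\infty)$ by $\phi(s)(x)=\sqrt2\exp(s-e^{2s}x)$. Integration gives

$$\langle\phi(s),\phi(s')\rangle=\operatorname{sech}(s-s').$$

Hence $\|\phi\|=\|\phi'\|=1$ and $\|\phi''\|$ is constant. For $\delta\in(0,1]$ and $n\ge0$, put

$$s_n=\sum_{j=1}^nh_j,\qquad R_n=\exp\Big(\delta^2\sum_{j=1}^nk_j\Big),\qquad\mu_n=R_n\phi(\delta s_n).$$

By (3.10) and (3.11), $\|\mu_n\|=R_n\to\infty$. For $n\ge1$, define

$$\nu_n=\mu_n+\sigma_n\Delta_n,\qquad d_n=(\nu_n-\mu_{n+1})/\alpha,\qquad\zeta_n=\alpha\omega_n+\sigma_{n+1}h_{n+1},$$

and write $\phi_n=\phi(\delta s_n)$, $\phi_n'=\phi'(\delta s_n)$. It remains to find $c,q$ for which (1.4) gives $z_n=\nu_n-d_n$. From now on, the constants in $O(\cdot)$ are independent of $\delta$ and of all indices.

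For $x,y=O(h_n)$, Taylor's formula gives

$$e^{\delta^2y}\phi(\delta s_n+\delta x)=\phi_n+\delta x\phi_n'+\delta^2y\phi_n+O(\delta^2h_n^2).\tag{3.12}$$

The choices $(x,y)=(-h_n,-k_n)$ and $(h_{n+1},k_{n+1})$ represent $\mu_{n-1}/R_n$ and $\mu_{n+1}/R_n$. By (3.10), (3.11) and the identity $\nu_{n+1}-\nu_n=-\alpha d_n+\sigma_{n+1}\Delta_{n+1}$,

$$\begin{aligned}\Delta_n&=R_n\delta h_n(\phi_n'+O(\delta)),&d_n&=-R_n\delta\omega_n(\phi_n'+O(\delta)),\\ \nu_n&=R_n(\phi_n+O(\delta)),&\nu_{n+1}-\nu_n&=R_n\delta\zeta_n(\phi_n'+O(\delta)).\end{aligned}\tag{3.13}$$

Expanding $\|\mu_{n+1}\|^2=\|\nu_n-\alpha d_n\|^2$ gives

$$2\alpha\langle d_n,\nu_n\rangle=(1+\sigma_n)R_n^2-\sigma_nR_{n-1}^2-R_{n+1}^2+\sigma_n(1+\sigma_n)\|\Delta_n\|^2+\alpha^2\|d_n\|^2.$$

The first three terms sum to $R_n^2\big[2\delta^2(\sigma_nk_n-k_{n+1})+O(\delta^4h_n^2)\big]$. By (3.13) and the definition of $k_{n+1}$,

$$\langle d_n,\nu_n\rangle=R_n^2\delta^2\omega_n\big(\theta\omega_n+\beta+O(\delta)\big).\tag{3.14}$$

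We also need estimates for distant indices. Let $m>n$ and $X=\delta(s_m-s_n)$. We have $|\operatorname{sech}'|,|\operatorname{sech}''|\le\operatorname{sech}$ and $\operatorname{sech}(X+u)\le e^{|u|}\operatorname{sech}X$. So the inner product of the remainder in (3.12) with $\phi_m$ is $O(\delta^2h_n^2\operatorname{sech}X)$. Since $\langle\phi_n',\phi_m\rangle=\operatorname{sech}X\tanh X$, we obtain

$$\langle d_n,\mu_m\rangle=-R_nR_m\omega_n\operatorname{sech}X\,\big(\delta\tanh X+O(\delta^2)\big).$$

The same computation applies to $\mu_{m-1}$. This changes $R_m\operatorname{sech}X$ by a factor $1+O(\delta)$ and $\tanh X$ by $O(\delta)$, so the right side keeps its form. As $\nu_m=(1+\sigma_m)\mu_m-\sigma_m\mu_{m-1}$, it follows that

$$\langle d_n,\nu_m\rangle=-R_nR_m\omega_n\operatorname{sech}X\,\big(\delta\tanh X+O(\delta^2)\big).\tag{3.15}$$

The same bounds on $\operatorname{sech}$ give $\langle\nu_n,\nu_m\rangle=O(R_nR_m\operatorname{sech}X)$.

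**Step 3: convex interpolation.** Fix $\vartheta\in(0,1]$. Put

$$N_n=d_n+(\vartheta-\theta)\delta^2\omega_n^2\nu_n=-R_n\delta\omega_n(\phi_n'+O(\delta)).$$

Let $l_n$ be any numbers of the form $l_n=\vartheta R_n^2\delta^2\omega_n^2(1+O(\delta))$, and set

$$L_n(x)=1+\langle N_n,x-\nu_n\rangle/l_n.$$

*Claim. For all small $\delta$ there is a Lipschitz convex function $\psi\ge0$, with $\psi(0)=0$, that equals a positive multiple of $L_n$ near $\nu_n$ for each $n$.*

By (3.13) and (3.14), $\langle N_n,\nu_n\rangle-l_n=R_n^2\delta^2\omega_n(\beta+O(\delta))$. So for small $\delta$ we have $l_n>0$ and $L_n(0)<0$ for all $n$.

Choose $\epsilon\in(0,1)$ with $\frac1{1-\epsilon}-\frac{1-\alpha/2}{1+\epsilon}<\alpha$, and let $\chi_n^\pm=(1\pm\epsilon)/(\vartheta\omega_n)$. By (3.9),

$$1/\chi_n^--1/\chi_{n+1}^+<\vartheta\alpha\omega_n\le\zeta_n.$$

Define $\xi_1=1$ and $\xi_{n+1}=\xi_n/(1+\chi_{n+1}^+\zeta_n)>0$. Then

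$$\xi_n-\xi_{n+1}=\chi_{n+1}^+\xi_{n+1}\zeta_n,\qquad\chi_{n+1}^+\xi_{n+1}<\chi_n^-\xi_n<\chi_n^+\xi_n.$$

For $m\ne n$, let $Z$ be the sum of $\zeta_j$ over $\min\{m,n\}\le j<\max\{m,n\}$. Summing the last relations gives

$$\xi_m\ge\xi_n(1+\chi_n^+Z)\ \text{ if }m<n,\qquad\xi_m\ge\xi_n(1-\chi_n^-Z)\ \text{ if }m>n.\tag{3.16}$$

We show that, for small $\delta$,

$$\xi_nL_n(\nu_m)<\xi_m\qquad\text{for all }m\neq n.\tag{3.17}$$

By the bound on $\langle\nu_n,\nu_m\rangle$, formula (3.15) also holds with $N_n$ in place of $d_n$. Let $K_0$ be the constant in its $O(\delta^2)$ term, put $S=2K_0+1$, and assume $\delta S\le1$.

*Case $m<n$.* Only finitely many $k_j$ are negative, so $R_j\le R_n(1+O(\delta^2))$ for $j\le n$. By (3.13), $\|\nu_m-\nu_n\|\le R_n\delta Z(1+O(\delta))$. The Cauchy–Schwarz inequality gives

$$L_n(\nu_m)\le1+(1+O(\delta))\frac{Z}{\vartheta\omega_n}<1+\chi_n^+Z.$$

*Case $m>n$ and $s_m-s_n<S$.* For $n\le j<m$ we have $\phi_j'=\phi_n'+O(\delta)$ and $R_j=R_n(1+O(\delta^2))$. Hence $\nu_m-\nu_n=R_n\delta Z(\phi_n'+O(\delta))$, and

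$$L_n(\nu_m)=1-(1+O(\delta))\frac{Z}{\vartheta\omega_n}<1-\chi_n^-Z.$$

*Case $m>n$ and $s_m-s_n\ge S$.* Here $\tanh X\ge\delta S/2>K_0\delta$. Hence $\langle N_n,\nu_m\rangle<0$, and $L_n(\nu_m)<L_n(0)<0$.

Together with (3.16), the three cases prove (3.17). Now set

$$\psi=\max\Big\{0,\ \sup_{n\ge1}\xi_nL_n\Big\}.$$

For small $\delta$, the gradient of $\xi_nL_n$ has norm at most $\chi_n^+\xi_n/(\delta R_n)\le\chi_1^+/(\delta R_n)$, which tends to $0$ as $n\to\infty$. Since $L_n(0)<0$, the function $\psi$ is finite, convex and Lipschitz, and $\psi(0)=0$.

Fix $m$. By the same two facts, $\xi_nL_n\le\xi_m/2$ on the unit ball about $\nu_m$ for all large $n$. By (3.17), the finitely many remaining terms with $n\ne m$ are smaller than $\xi_mL_m$ near $\nu_m$. So $\psi=\xi_mL_m$ near $\nu_m$, and the claim is proved.

**Step 4: the problem.** Note that the half-space (1.3) generated by $\psi$ at $\nu_n$ is $\{L_n\le0\}$.

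Suppose $\gamma\ge2$. Take $c=0$. Let $q$ be given by the claim with $\vartheta=\theta=1/\gamma$, so that $N_n=d_n$, and with $l_n=\|d_n\|^2/\gamma$. Then $(I-P_{Q_n})\nu_n=d_n/\gamma$, so $z_n=\nu_n-d_n$.

Suppose $\gamma<2$. Apply the claim twice with the same small $\delta$:

- let $q$ come from $\vartheta=1/2$, with normals $N_n^Q$ and $l_n=\|N_n^Q\|^2/2$;
- let $c$ come from $\vartheta=1$, with normals $N_n^C$ and $l_n=\langle N_n^C,d_n\rangle$.

Since $\theta=1-\gamma/4$, we have $d_n=\frac\gamma2N_n^Q+(1-\frac\gamma2)N_n^C$. Also $(I-P_{Q_n})\nu_n=N_n^Q/2$. Therefore

$$\nu_n-\gamma(I-P_{Q_n})\nu_n=(\nu_n-d_n)+\Big(1-\frac\gamma2\Big)N_n^C.$$

The point $\nu_n-d_n$ lies on the boundary of $C_n$, and $N_n^C$ is the outer normal of $C_n$. So again $z_n=\nu_n-d_n$.

In both cases $(1-\alpha)\nu_n+\alpha z_n=\mu_{n+1}$. Thus the unbounded sequence of Step 2 is generated by (1.4), while $0\in\Omega$. □

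**Remark 3.2.** The example is infinite-dimensional. For $\gamma<2$ its starting points need not lie in $C$, whereas [19] starts in $C$. We do not claim that (1.7) is necessary in a fixed finite dimension, or for starting points in $C$ when $\gamma<2$. We also leave open the exact region for $\gamma>2$ when $c$ takes negative values.

## 4. Application to data classification problem

In the extreme learning machine of [19], $A$ is the output matrix of a hidden layer with $m$ nodes, $\mathcal T$ is the target vector, and the weights lie in an $\ell_1$-ball of radius $\kappa$. For a prescribed loss level $\ell$, take

$$c(\mu)=\|\mu\|_1-\kappa,\qquad q(y)=\tfrac12\|y-\mathcal T\|^2-\ell.$$

This SFP is consistent exactly when $\ell\ge\min_{\|\mu\|_1\le\kappa}\frac12\|A\mu-\mathcal T\|^2$, which we assume.

Theorem 3.5 applies to $q\circ A$ with $(\rho,M)=(1,\|A\|^2/2)$ and to $c$ with $(\rho,M)=(0,2\sqrt m)$. Hence Algorithm 3.4 with FISTA parameters converges to a solution, and with $D=\operatorname{dist}(\mu_1,\Omega)$,

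$$\tfrac12\|A\mu_{n+1}-\mathcal T\|^2\le\ell+\frac{2\|A\|^2D^2}{n^2},\qquad\|\mu_{n+1}\|_1\le\kappa+\frac{4\sqrt m\,D}{\sqrt n}.$$

The excess training loss is thus of order $n^{-2}$, although the method never projects onto the $\ell_1$-ball. An estimate with one common exponent gives only $n^{-1/2}$ for both quantities. These bounds concern training, and we make no claim about classification accuracy.

## 5. Conclusions

For consistent problems with bounded subdifferentials, translating the two half-spaces removes the summability condition from the inertial Mann relaxed CQ algorithm. Under (3.2), weak convergence holds for FISTA inertia and for every positive inertial sequence with $\sum_n\sigma_1\cdots\sigma_n<\infty$, and no other positive sequence is admissible.

Without the translation, (1.7) is the exact condition for convergence in all Hilbert spaces and from all starting points, for constant parameters with $\sigma\in(0,1)$ and with $c\ge0$ when $\gamma>2$. With FISTA inertia, the untranslated algorithm can diverge for every constant stepsize and Mann parameter.

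## References

1. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
2. H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, *SIAM J. Optim.*, **28** (2018), 849–874.
3. H. Attouch, A. Cabot, Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions, *Appl. Math. Optim.*, **80** (2019), 547–598.
4. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183–202.
5. R. I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, preprint, 2025.
6. C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Probl.*, **18** (2002), 441–453.
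7. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algor.*, **8** (1994), 221–239.
8. Y. Dang, J. Sun, H. Xu, Inertial accelerated algorithms for solving a split feasibility problem, *J. Ind. Manag. Optim.*, **13** (2017), 1383–1394.
9. Q. Deng, G. Lan, Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.
10. Q. L. Dong, H. B. Yuan, Y. J. Cho, T. M. Rassias, Modified inertial Mann algorithm and inertial CQ-algorithm for nonexpansive mappings, *Optim. Lett.*, **12** (2018), 87–102.
11. P. Giselsson, W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, *Fixed Point Theory Algorithms Sci. Eng.*, 2021.
12. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.
13. U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, preprint, 2025.
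14. G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.*, **149** (2015), 1–45.
15. J. J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.
16. G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72** (1979), 383–390.
17. D. R. Sahu, Y. J. Cho, Q. L. Dong, M. R. Kashyap, X. H. Li, Inertial relaxed CQ algorithms for solving a split feasibility problem in Hilbert spaces, *Numer. Algor.*, **87** (2021), 1075–1095.
18. Y. Shehu, A. Gibali, New inertial relaxed method for solving split feasibilities, *Optim. Lett.*, **15** (2021), 2109–2126.
19. S. Suantai, P. Peeyada, A. Fulga, W. Cholamjiak, Heart disease detection using inertial Mann relaxed CQ algorithms for split feasibility problems, *AIMS Math.*, **8** (2023), 18898–18918.
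20. Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Probl.*, **20** (2004), 1261–1266.
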